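\documentclass[reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ebar}{\bar{\mathbb{E}}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\vt}{\vartheta}
\newcommand{\tvt}{\tilde{\vartheta}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tv}[1]{\lVert #1\rVert_{\mathrm{TV}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\osc}{osc}
\newcommand{\VSMC}{\texttt{VSMC}}
\newcommand{\OVSMC}{\texttt{OVSMC}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
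\numberwithin{equation}{section}

\title[Online variational SMC, uniformly in the number of particles]{Online Variational Sequential Monte Carlo: Convergence Uniformly in the Number of Particles, and the Question of Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Online variational sequential Monte Carlo ({\OVSMC}) learns the parameters of a state-space model and a particle proposal from a stream of data. Mastrototaro and Olsson proved a finite-time bound for a simplified version of the method. Their constants are exponential in the number $N$ of particles, their step sizes must be exponentially small in $N$, and they assume that the mean field of the recursion is a gradient. Under the same mixing and smoothness conditions, we prove their bound for the unmodified algorithm and every nonincreasing step-size sequence, with the exponential constants replaced by constants free of $N$. We then show that the gradient assumption cannot be dropped: in a correctly specified and identifiable model, {\OVSMC} can be repelled from the true parameter for all large $N$. This answers their question on consistency in the negative. Finally, we give guarantees that do not use the gradient assumption, both for proposal learning and for model learning on blocks of observations. If the model is correctly specified and the log-likelihood rate is strongly concave on the search region, a fixed block length gives mean squared error $O(1/t+1/N^2)$.
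\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A \emph{state-space model} (SSM) describes a time series as a noisy image of a hidden Markov chain \citep{cmr}. Its likelihood and state posteriors are rarely available in closed form, and are commonly approximated by particle filters, also called \emph{sequential Monte Carlo} (SMC) methods. \emph{Variational SMC} \citep[{\VSMC};][]{le,maddison,naesseth} trains the model and the particle proposal together by ascending the expected logarithm of the particle likelihood estimate, discarding the part of the gradient that comes from resampling. \citet{mo} spread this surrogate gradient over time. The resulting algorithm, \emph{online {\VSMC}} ({\OVSMC}), updates all parameters after each observation at a cost linear in the number $N$ of particles.

The main result of \citet[Theorem~4.7]{mo} states that, under strong mixing and smoothness conditions, the iterates $\vt_k$ and the mean field $h$ of the recursion satisfy
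\begin{equation}\label{eq:old}
\E\norm{h(\vt_\tau)}^2\le\frac{b+b'\sum_{k=0}^t\gamma_{k+1}^2}{\sum_{k=0}^t\gamma_{k+1}},
\end{equation}
where $(\gamma_k)$ are the step sizes and $\tau$ is a random index. This result has three limitations. First, its constants deteriorate exponentially with $N$. If $\epsilon\in(0,1)$ is the mixing constant, its explicit version (their Theorem~A.9) has $b'\ge\epsilon^{-63N}$ and requires $\gamma_1\le\epsilon^{42N}$, while the method is run with $N$ as large as $10^4$. Second, it concerns a simplified algorithm, which has a single sample size and uses independent noise for the gradient and for the particles. Third, $h$ is assumed to be the gradient of a bounded function, although it is built from a biased surrogate. The authors leave open whether {\OVSMC} is consistent in a correctly specified model.

We know of no work that removes these limitations. \citet{mmo} and \citet{chagneux} introduce other online algorithms, based on lower bounds on the log-likelihood rate, and study these objectives and their gradients. For particle recursive maximum likelihood, \citet{td18} obtain error bounds with constants free of $N$, but only in the limit of infinite time. \citet[Proposition~4.1]{corenflos} identify the limit of the {\VSMC} surrogate gradient as $N\to\infty$ and show that it differs from the score. This does not settle consistency, because the limit has mean zero at the true parameter. The closest technical result is that of \citet{klsv}, who show that a strongly mixing particle filter forgets its initial state in $O(\log N)$ steps. They also show that this order is optimal, so mixing in total variation alone does not give constants free of $N$.

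We address all three limitations. Theorem~\ref{thm:main} proves \eqref{eq:old} for both the original and the simplified algorithm, with $b'=C$ and $b=\osc V+C\gamma_1$ when $h=\nabla V$. Here $C$ does not depend on the sample sizes, and the step sizes need only be nonincreasing. The key fact is that the Poisson equation of the particle system has a solution that is bounded and Lipschitz in the parameter \emph{uniformly in $N$}. To prove it we combine two estimates. At short lags, we show that the bias of the particle filter has a parameter Lipschitz constant of order $N^{-1/2}$, up to a polynomial in the lag. At long lags, we use the Hellinger argument of \citet{klsv}, which we extend by Poissonization to weights that depend on the ancestor.

The general form of Theorem~\ref{thm:main} makes no structural assumption on $h$. It yields guarantees for proposal learning (Theorem~\ref{thm:proposal}) and model learning (Theorem~\ref{thm:model}) in terms of explicit objectives. It also lets us prove that \eqref{eq:old} is false without the gradient assumption, and that {\OVSMC} can be inconsistent (Theorem~\ref{thm:counter}). The mechanism resembles the failure of extended least squares in linear system identification \citep{lsg}, where the dependence of past state estimates on the parameter is also ignored. Our remedy is to run the same algorithm on blocks of observations. Blocks have been used before in online estimation, with split-data likelihoods \citep{ryden,adt} or with growing lengths \citep{lecorff}. Here the filter is carried from one block to the next and the length stays fixed.

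Section~\ref{sec:background} introduces the setting and Section~\ref{sec:method} the algorithms. Section~\ref{sec:theory} states the convergence results, and Section~\ref{sec:example} gives the counterexample. The proofs are in the appendices.

\section{Background}\label{sec:background}

All spaces are standard Borel. The state space $\mathsf X$ carries a reference probability measure $\mu$, and the observation space $\mathsf Y$ a reference measure $\eta$. The parameter is $\vt=(\lambda,\theta)\in\R^d$, where either component may be absent. The model has transition density $m_\vt(x,x')$ and emission density $g_\vt(x',y)$. Given observations $(y_t)$, put
\[
q_\vt(x,x',y)=m_\vt(x,x')g_\vt(x',y),\qquad Q_t(x,dx')=q_\vt(x,x',y_t)\,\mu(dx').
\]
The \emph{filter} evolves by $\phi_t=\phi_{t-1}Q_t/\phi_{t-1}Q_t1$.

\subsection{Sequential Monte Carlo Methods}\label{subsec:smc}

Let $r_\vt(x,x',y)$ be a proposal density and $w_\vt=q_\vt/r_\vt$ the weight function. A particle filter maintains a weighted empirical measure $\phi^N_t\propto\sum_{i=1}^N\omega_t^i\delta_{\xi_t^i}$. It first draws a \emph{cloud} $\tilde\xi_t=(\tilde\xi_t^i)_{i=1}^N$ of independent samples from $\phi_t^N$. It then draws $\xi^i_{t+1}$ from $r_\vt(\tilde\xi^i_t,\cdot,y_{t+1})$ and sets $\omega^i_{t+1}=w_\vt(\tilde\xi^i_t,\xi^i_{t+1},y_{t+1})$.

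\subsection{Variational Inference}

The proposal is reparameterized: there are a probability measure $\nu$ and maps $f_\vt$ such that $f_\vt(x,y,v)$ has density $r_\vt(x,\cdot,y)$ when $v\sim\nu$. We write
\[
\hat w_\vt(x,y,v)=w_\vt(x,f_\vt(x,y,v),y).
\]
The surrogate gradient differentiates the logarithm of a sum of such weights, holding the ancestors $x$ and the noise $v$ fixed. We call the parameterization \emph{separate} if $m,g$ depend only on $\theta$ and $r,f$ depend only on $\lambda$.

\section{Online Implementations of \VSMC}\label{sec:method}

Algorithm~\ref{algo} is Algorithm~2 of \citet{mo}. It uses $L\ge1$ samples to update $\lambda$ and $N\ge1$ samples to update $\theta$. It starts from a point $\vt_0$ and any particle measure $\phi_0^N$ computed from $Y_0$. Its random numbers are independent of the data.

\begin{algorithm}[htb]
\caption{One iteration of {\OVSMC}}\label{algo}
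\begin{algorithmic}[1]
\STATE {\bfseries Input:} $\phi_t^N$, $\vt_t=(\lambda_t,\theta_t)$, $Y_{t+1}$.
\STATE draw $(a^i,\bar v^i)_{i=1}^L$ independently from $\phi_t^N\otimes\nu$;
\STATE set $G^\lambda_{t+1}=\nabla_\lambda\log\sum_{i=1}^L\hat w_{\vt_t}(a^i,Y_{t+1},\bar v^i)$;
\STATE set $\lambda_{t+1}=\lambda_t+\gamma_{t+1}G^\lambda_{t+1}$ and $\tvt_{t+1}=(\lambda_{t+1},\theta_t)$;
\STATE draw $(\tilde\xi_t^i,v^i)_{i=1}^N$ independently from $\phi_t^N\otimes\nu$;
\STATE set $G^\theta_{t+1}=\nabla_\theta\log\sum_{i=1}^N\hat w_{(\lambda_{t+1},\theta_t)}(\tilde\xi_t^i,Y_{t+1},v^i)$;
\STATE set $\theta_{t+1}=\theta_t+\gamma^\theta_{t+1}G^\theta_{t+1}$;
\STATE set $\xi^i_{t+1}=f_{\tvt_{t+1}}(\tilde\xi_t^i,Y_{t+1},v^i)$ and $\omega^i_{t+1}=\hat w_{\tvt_{t+1}}(\tilde\xi_t^i,Y_{t+1},v^i)$ for $i\le N$;
\STATE {\bfseries return} $\phi^N_{t+1}$, $\vt_{t+1}$.
\end{algorithmic}
\end{algorithm}

We write $G_t=(G^\lambda_t,G^\theta_t)$. Throughout, $(\gamma_t)$ is deterministic, positive and nonincreasing, and $\gamma^\theta_t=\gamma_t$ unless we say otherwise. (A constant ratio between the two step sizes is absorbed by rescaling $\lambda$.) We use three variants.

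The \emph{decoupled} variant has no $\lambda$, and executes Line~8 with fresh noise and with $\tvt_{t+1}=\vt_{t+1}$. This is the algorithm analyzed by \citet[Algorithm~3]{mo}.

The \emph{projected} variant follows Line~7 by the Euclidean projection onto a compact convex set $\mathsf K\ni\theta_0$.

The \emph{$\Delta$-block} variant applies Algorithm~\ref{algo} to the SSM whose states and observations are blocks of $\Delta$ consecutive original ones. Its transition, emission and proposal densities are the products of the original densities along a block. Thus it resamples and updates once every $\Delta$ observations, and its time index counts blocks. The cost per observation is still $O(L+N)$.

\section{Theoretical Results}\label{sec:theory}

\begin{assumption}\label{as:data}
Each $Y_t$ is a fixed measurable function of $D_t$, where $(D_t)$ is a time-homogeneous Markov chain whose kernel is bounded below by $\epsilon\in(0,1)$ times a fixed probability measure.
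\end{assumption}

\begin{assumption}\label{as:mix}
The densities $m_\vt$, $g_\vt$ and $r_\vt$ take values in $[\epsilon,1/\epsilon]$.
\end{assumption}

\begin{assumption}\label{as:lip}
The densities $m_\vt$, $g_\vt$ and $r_\vt$ are $\kappa$-Lipschitz in $\vt$. The gradient $\nabla\hat w_\vt$ with respect to $\vt$ exists, is bounded by $\kappa$ and is $\kappa$-Lipschitz in $\vt$.
\end{assumption}

These follow from Assumptions~A.1, A.2 and A.5 of \citet{mo}, by taking $D_t=(X_t,Y_t)$ and using their Lemma~A.11. \emph{From now on, $C$ denotes a constant that depends only on $(\epsilon,\kappa)$.} In particular it does not depend on $N$, $L$ or the step sizes.

The \emph{mean field} is $h(\vt)=\lim_{t\to\infty}\E G_t$, computed with the parameter frozen at $\vt$. It depends on $L$ and $N$, and we write $h=(h^\lambda,h^\theta)$. For the decoupled variant it is the function in \eqref{eq:old}.

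\begin{proposition}\label{prop:noise}
Let Assumptions~\ref{as:data}--\ref{as:lip} hold. Then $h$ exists, does not depend on the initialization, is bounded by $C$ and is $C$-Lipschitz. For Algorithm~\ref{algo} and its decoupled and projected variants, with any $0\le\gamma^\theta_t\le\gamma_t$,
\begin{equation}\label{eq:noise}
G_{t+1}=h(\vt_t)+e_{t+1}+u_t-u_{t+1}+\zeta_t,\qquad t\ge0,
\end{equation}
where $(e_t)$ is a martingale difference sequence for the natural filtration, $\norm{e_{t+1}}+\norm{u_t}\le C$ and $\norm{\zeta_t}\le C\gamma_{t+1}$.
\end{proposition}

For $0\le s\le t$, let $\tau$ be an independent random index in $\{s,\dots,t\}$ with $\Prob(\tau=k)\propto\gamma_{k+1}$. Put
\[
\Sigma_{s,t}=\gamma_{s+1}+\sum_{k=s}^t\gamma_{k+1}^2,\qquad \osc V=\sup V-\inf V.
\]

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:data}--\ref{as:lip} hold, and run Algorithm~\ref{algo} or its decoupled variant with any $L,N\ge1$. Let $V:\R^d\to\R$ be bounded and differentiable.
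\begin{enumerate}
\item[(i)] If $\nabla V$ is bounded by $\Lambda$ and $\Lambda$-Lipschitz, then
\[
\big|\E\ip{\nabla V(\vt_\tau)}{h(\vt_\tau)}\big|\le\frac{\osc V+C\Lambda\Sigma_{s,t}}{\sum_{k=s}^t\gamma_{k+1}}.
\]
\item[(ii)] If $h=\nabla V$, then
\[
\E\norm{h(\vt_\tau)}^2\le\frac{\osc V+C\Sigma_{s,t}}{\sum_{k=s}^t\gamma_{k+1}}.
\]
Moreover, for each $z>0$, with probability at least $1-e^{-z}$,
\[
\sum_{k=s}^t\gamma_{k+1}\norm{h(\vt_k)}^2\le\osc V+C\Sigma_{s,t}+Cz.
\]
If also $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$, then $h(\vt_t)\to0$ almost surely.
\end{enumerate}
\end{theorem}

In (ii) the sample sizes enter the bound only through the range of the potential $V$, which also enters $b$ in \eqref{eq:old}.

\begin{corollary}\label{cor:rate}
In Theorem~\ref{thm:main}(ii), take $\gamma_t=\gamma_1/\sqrt t$ with any $\gamma_1>0$, and $s=\lfloor t/2\rfloor$. Then for all $t,L,N\ge1$,
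\[
\E\norm{h(\vt_\tau)}^2\le\frac{2\gamma_1^{-1}\osc V+C(1+\gamma_1)}{\sqrt t}.
\]
\end{corollary}

The remaining results do not assume that $h$ is a gradient. We now take $s=0$ and a separate parameterization. Let $\Ebar$ be the expectation for the stationary version of the data, indexed by $\mathbb Z$, and let $\pi_t^\theta$ be the filter started in the infinite past (it exists by Lemma~\ref{lem:exact}). Define
\[
\ell(\theta)=\lim_{n\to\infty}\frac1n\Ebar\log p_\theta(Y_{1:n}),\qquad
\ell^L(\vt)=\Ebar\log\Big(\frac1L\sum_{i=1}^L\hat w_\vt(a^i,Y_1,v^i)\Big).
\]
Here $p_\theta$ is the likelihood under a fixed initial law, and given the data the pairs $(a^i,v^i)$ are independent with law $\pi_0^\theta\otimes\nu$. The function $\ell$ is the log-likelihood rate, and $\ell^L$ is the contrast lower bound of \citet{mmo}.

\begin{theorem}\label{thm:proposal}
Let Assumptions~\ref{as:data}--\ref{as:lip} hold with a separate parameterization, and let $0\le\gamma_t^\theta\le\gamma_t$. Then Algorithm~\ref{algo} satisfies
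\[
\E\norm{\nabla_\lambda\ell^L(\vt_\tau)}^2\le C\,\frac{1+\sum_{k=0}^t(\gamma_{k+1}^2+\gamma_{k+1}^\theta)}{\sum_{k=0}^t\gamma_{k+1}}+\frac C{N^2}.
\]
\end{theorem}

For example, $\gamma_t=t^{-1/2}$ and $\gamma_t^\theta\le1/t$ give the rate $O(t^{-1/2}\log t+N^{-2})$. For model learning we need one more condition.

\begin{assumption}\label{as:block}
The parameterization is separate, and $\nabla_\theta q_\theta$ exists, is bounded by $\kappa$ and is $\kappa$-Lipschitz. The $\Delta$-block model satisfies Assumption~\ref{as:lip} with some constant $\kappa_\Delta$.
\end{assumption}

If the proposal is fixed, the second sentence follows from the first and Assumptions~\ref{as:mix}--\ref{as:lip}. We write $C_\Delta$ for a constant that depends only on $(\epsilon,\kappa,\Delta,\kappa_\Delta)$.

\begin{theorem}\label{thm:model}
Let Assumptions~\ref{as:data}--\ref{as:lip} and \ref{as:block} hold. There is $C_0$, depending only on $(\epsilon,\kappa)$, with the following properties.
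\begin{enumerate}
\item[(i)] The $\Delta$-block variant satisfies
\[
\E\norm{\nabla\ell(\theta_\tau)}^2\le C_\Delta\,\frac{1+\sum_{k=0}^t\gamma_{k+1}^2}{\sum_{k=0}^t\gamma_{k+1}}+\frac{C_\Delta}{N^2}+\frac{2C_0^2}{\Delta^2}.
\]
\item[(ii)] Suppose that the data come from the model at $\theta^*\in\mathsf K$ and that, for some $c_0>0$,
\begin{equation}\label{eq:concave}
\ip{\nabla\ell(\theta)}{\theta^*-\theta}\ge c_0\norm{\theta-\theta^*}^2,\qquad\theta\in\mathsf K.
\end{equation}
Let $\gamma_t=\gamma_1/t$ and $c_0\Delta\ge C_0+2/\gamma_1$. Then the projected $\Delta$-block variant satisfies
\[
\E\norm{\theta_t-\theta^*}^2\le C'\Big(\frac1t+\frac1{N^2}\Big)\qquad\text{for all }t,L,N\ge1,
\]
where $C'$ depends only on $(\epsilon,\kappa,\Delta,\kappa_\Delta,\gamma_1)$ and the diameter of $\mathsf K$.
\end{enumerate}
\end{theorem}

The bound in (ii) has no error floor in $\Delta$. With a fixed block length, the error vanishes as $t$ and $N$ tend to infinity in any manner, and $N\ge\sqrt t$ gives the parametric rate.

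\section{A Counterexample}\label{sec:example}

We show that, without blocks, the mean field can approximate a positive multiple of any smooth vector field that vanishes at the true parameter. The idea is to let $\theta$ control a hidden variable that affects the observations only one step later.

Let $\theta\in\R^n$, $\mathsf X=\{-1,1\}^n\times\{-1,1\}^n$ and $\mathsf Y=\{-1,1\}^n$, with uniform reference probability measures. For $x=(\alpha,\beta)$ and $x'=(\alpha',\beta')$, set
\begin{equation}\label{eq:example}
\begin{aligned}
m_\theta(x,x')&=\prod_{j=1}^n\big(1+a_j(\theta)\alpha'_j\big)\big(1+\tfrac12\alpha_j\beta'_j\big),\\
g_\theta(x',y)&=\prod_{j=1}^n\Big(1+y_j\big(\tfrac12\beta'_j+b_j(\theta)\big)\Big).
\end{aligned}
\end{equation}
Let $\mathsf K=\{\norm\theta\le2\}$. Fix a smooth injective map $\iota:\R^n\to\R^n$ that is the identity on $\mathsf K$ and is bounded together with its first two derivatives; a radial map will do. Given a $C^2$ vector field $\Phi$ with $\Phi(0)=0$, define $b_j$, $p_j\in(-1,1)$ and $a_j$ by
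\[
b_j=\sigma\iota_j,\qquad\frac{p_j}{1-p_j^2}=-\sigma\,\Phi_j\circ\iota,\qquad a_j=4(p_j-b_j).
\]
Here $\sigma>0$ is so small that $|a_j|\le1/2$ and $|b_j|\le1/4$. The data come from the model at $\theta^*=0$. The proposal may be any separately parameterized family, learned or fixed, for which Assumptions~\ref{as:mix}--\ref{as:lip} hold. The uniform proposal is one choice, and with it the mixing and smoothness assumptions of \citet{mo} hold as well.

\begin{proposition}\label{prop:universal}
In the model \eqref{eq:example}, $\norm{h^\theta(\lambda,\theta)-\sigma^2\Phi(\theta)}\le C/N$ for all $\lambda$ and all $\theta\in\mathsf K$. Moreover, $\ell=\frac12\sum_j\log(1-p_j^2)$.
\end{proposition}

\begin{theorem}\label{thm:counter}
Let $n=2$, let $\Phi(\theta)$ be the vector $\theta$ rotated by the angle $\pi\norm\theta^2/2$, and let $\sigma$ be small enough. Then the model is identifiable, and $\ell$ is strongly concave on $\mathsf K$ and satisfies \eqref{eq:concave}.

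Let $0<\norm{\theta_0}\le1$, $\upsilon\in(0,1]$ and $\delta_0\in(0,1)$. There are $N_0$ and $\gamma^*>0$ such that, for all $N\ge N_0$ and $\gamma_t=\gamma_1t^{-\upsilon}$ with $\gamma_1\le\gamma^*$, Algorithm~\ref{algo} and its decoupled and projected variants satisfy
\[
\Prob\Big(\liminf_{t\to\infty}\norm{\theta_t-\theta^*}^2\ge\tfrac12\Big)\ge1-\delta_0,
\qquad
\liminf_{t\to\infty}\E\norm{h(\vt_\tau)}^2\ge(1-\delta_0)\frac{\sigma^4}4.
\]
\end{theorem}

Thus {\OVSMC} can move away from the truth from an arbitrarily close starting point, and its error does not decrease to zero with $N$. The second inequality shows that \eqref{eq:old} fails without the gradient assumption. Theorem~\ref{thm:model}(ii) applies to this model with the uniform proposal, so blocks of fixed length repair the failure.

\section{Conclusions}

The finite-time guarantee for {\OVSMC} holds for the original two-sample algorithm, and its constants do not deteriorate with the number of particles. Proposal learning needs no structural assumption on the mean field. Model learning can fail, and fixed blocks restore it under a condition on the likelihood alone. We have kept the strong mixing assumptions of the original theorem, and our constants $C_\Delta$ may grow exponentially with $\Delta$. We do not know how far either restriction can be relaxed.

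\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Assumptions~\ref{as:data}--\ref{as:lip} are in force throughout. The proof has four parts.
\begin{itemize}
\item \textbf{Preliminaries (Section~\ref{subsec:prel}).} We define the particle chain with frozen parameter and its exact-filter counterpart.
\item \textbf{Intermediate results (Section~\ref{subsec:inter}).} We prove logarithmic mixing of this chain and state the uniform bounds for its Poisson equation.
\item \textbf{Main proofs (Section~\ref{subsec:main}).} We deduce Proposition~\ref{prop:noise}, Theorem~\ref{thm:main} and Corollary~\ref{cor:rate}, using the Poisson equation in the classical way \citep{bmp,karimi}.
\item \textbf{Auxiliary results (Section~\ref{subsec:aux}).} We prove three lemmas, which do not depend on Sections~\ref{subsec:inter}--\ref{subsec:main}, and then the bounds for the Poisson equation.
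\end{itemize}

\subsection{Preliminaries}\label{subsec:prel}

\subsubsection{Notation}
The constants $C<\infty$, $c>0$ and $\rho\in(0,1)$ depend only on $(\epsilon,\kappa)$ and may change from line to line. When we compare two parameters, $\delta=\norm{\vt-\vt'}$, and a prime on a parameter-dependent object means evaluation at $\vt'$. We use $\tv{\chi}=\sup_A|\chi(A)|$ and $\osc\varphi=\sup_{z,\bar z}\norm{\varphi(z)-\varphi(\bar z)}$. The Dobrushin coefficient of a kernel $T$ is $\sup_{z,\bar z}\tv{T(z,\cdot)-T(\bar z,\cdot)}$. Bounds for vectors are proved for their inner products with an arbitrary unit vector.

We have $q_\vt\in[\epsilon^2,\epsilon^{-2}]$ and $w_\vt\in[\epsilon^3,\epsilon^{-3}]$, and the logarithms of $q_\vt,r_\vt,w_\vt$ are $C$-Lipschitz in $\vt$. For fixed draws and every $n$, the vector $\nabla\log\sum_{i\le n}\hat w_\vt(a^i,y,v^i)$ is a ratio of two averages. It is therefore bounded by $C$ and $C$-Lipschitz in $\vt$. Let $H^n_\vt(\phi,y)$ be its expectation when the pairs $(a^i,v^i)$ are independent with law $\phi\otimes\nu$. Let $H_\vt$ consist of the $\lambda$-component of $H^L_\vt$ and the $\theta$-component of $H^N_\vt$.

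Given an initial law $\phi_{-1}$ and observations $y_{0:k}$, the \emph{path law} is the probability measure proportional to
\begin{equation}\label{eq:path}
\phi_{-1}(dx_{-1})\prod_{j=0}^kq_\vt(x_{j-1},x_j,y_j)\,\mu(dx_j).
\end{equation}
Its last marginal is $\phi_k$. Put $Q_{j,k}=Q_{j+1}\cdots Q_k$, with $Q_{k,k}$ the identity. Under \eqref{eq:path} the path is a Markov chain. Its forward transition into time $j$ is proportional to $q_\vt(x_{j-1},x,y_j)Q_{j,k}1(x)\mu(dx)$, and depends on the data only through $y_{j:k}$. Its backward transition out of time $j$ is proportional to $\phi_{j-1}(dx)q_\vt(x,x_j,y_j)$. By the bounds on $q_\vt$, both have Dobrushin coefficient at most
\[
\varrho=1-\epsilon^4.
\]
The same bounds give $Q_{j,k}1(x)\le\epsilon^{-4}Q_{j,k}1(\bar x)$ for all $x,\bar x$.

\subsubsection{The frozen chain}
With the parameter frozen at $\vt$, the process $Z_t=(D_t,\tilde\xi_{t-1})$ is a Markov chain. Let $T_\vt$ be its kernel. Start it at $Z_0=z$, and start the exact filter at the empirical measure $\phi_{-1}$ of the cloud in $z$. Define
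\[
A_{k,\vt}(z)=\E_zH_\vt(\phi^N_k,Y_{k+1}),\qquad B_{k,\vt}(z)=\E_zH_\vt(\phi_k,Y_{k+1}).
\]
We often drop the index $\vt$. By the Markov property, $A_k=T^kA_0$. The joint density of the new particles and resampling indices in one step has a $CN$-Lipschitz logarithm, so
\begin{equation}\label{eq:Tlip}
\tv{T(z,\cdot)-T'(z,\cdot)}\le CN\delta.
\end{equation}

\subsection{Intermediate results}\label{subsec:inter}

Put $l=\log(N+1)$.

\begin{proposition}\label{prop:mixing}
The Dobrushin coefficient of $T_\vt^k$ is at most $Ce^{-ck/l}$. In particular, $T_\vt$ has a unique invariant law $\Pi_\vt$.
\end{proposition}

\begin{proof}
The Hellinger argument below is that of \citet{klsv}. Their result does not apply directly, because our weights depend on the ancestors. We integrate the ancestors out by Poissonizing the resampling step.

Fix the observations, and run two independent particle filters from arbitrary clouds. Choose $k\le Cl$ with $\varrho^{k+1}\le N^{-1/2}$, and let $\phi,\bar\phi$ be the two weighted particle measures at time $k$. By \eqref{eq:exact} and \eqref{eq:L4}, for every bounded $\varphi$,
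\begin{equation}\label{eq:twofilters}
\E(\phi\varphi-\bar\phi\varphi)^2\le C\norm\varphi_\infty^2/N.
\end{equation}

Given $\phi$, the next step draws independent pairs $(a^i,\xi^i)$ from $\phi(dx)r_\vt(x,x',y_{k+1})\mu(dx')$. Put $\Lambda(x,x')=2\epsilon^{-3}w_\vt(x,x',y_{k+1})\in[2,2\epsilon^{-6}]$. Given the pairs, draw independent Poisson variables $n^i$ with means $\Lambda(a^i,\xi^i)$. Form a list with $n^i$ copies of $\xi^i$ for each $i$, and shuffle it uniformly. Given the pairs and the length of the list, its entries are independent draws from the new weighted measure. The length is conditionally Poisson with mean at least $2N$, so by Chebyshev's inequality it is below $N$ with probability at most $2/N$. Output the first $N$ entries, or $(\xi^i)_{i\le N}$ if the list is too short. The law of the output is within $2/N$ of the law of the cloud $\tilde\xi_{k+1}$ in total variation.

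The output is obtained from $(\xi^i,n^i)_{i\le N}$ by a kernel that does not involve $\phi$. Given $\phi$, these $N$ variables are independent with density $p_\phi(x',n)=\phi(\varphi_{x',n})$, where
\[
\varphi_{x',n}(x)=r_\vt(x,x',y_{k+1})\,e^{-\Lambda(x,x')}\frac{\Lambda(x,x')^n}{n!}\in\Big[\frac c{n!},\frac{C^{n+1}}{n!}\Big].
\]
Let $\mathsf H^2=\frac12\sum_n\int(\sqrt{p_\phi}-\sqrt{p_{\bar\phi}})^2\,d\mu$. By \eqref{eq:twofilters},
\[
\E\mathsf H^2\le\sum_{n\ge0}\frac{n!}c\int\E(p_\phi-p_{\bar\phi})^2\,d\mu\le\frac CN\sum_{n\ge0}\frac{C^{2n+2}}{n!}\le\frac{C_1}N
\]
for some $C_1=C_1(\epsilon,\kappa)$. Le Cam's inequality $\int\min(p,\bar p)\ge\frac12(\int\sqrt{p\bar p})^2$ and Jensen's inequality give, for $N\ge2C_1$,
\[
1-\E\tv{p_\phi^{\otimes N}-p_{\bar\phi}^{\otimes N}}\ge\tfrac12\E(1-\mathsf H^2)^{2N}\ge\tfrac12(1-C_1/N)^{2N}\ge\tfrac12e^{-4C_1}.
\]
Hence the two laws of $\tilde\xi_{k+1}$ are at distance at most $1-\frac12e^{-4C_1}+4/N$. This is at most $1-c$ when $N\ge N_1$, for some $N_1=N_1(\epsilon,\kappa)$.

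For $N<N_1$, the new particles and resampling indices in one step have density at least $\epsilon^{7N_1}$ with respect to $\mu^{\otimes N}$ times the uniform law. So the bound $1-c$ holds for every $N$, after decreasing $c$.

Finally, two data chains can be coupled in one step with probability $\epsilon$ and then kept equal. Applying the above from time $1$, conditionally on their common path, shows that $T_\vt^{k+3}$ has Dobrushin coefficient at most $1-\epsilon c$. Submultiplicativity completes the proof.
\end{proof}

The next result is the core of the argument. It is proved in Section~\ref{subsec:aux}.

\begin{proposition}\label{prop:poisson}
The mean field is $h(\vt)=\Pi_\vt A_{0,\vt}=\lim_kA_{k,\vt}(z)$. There are measurable functions $U_\vt$ with $U_\vt-T_\vt U_\vt=A_{0,\vt}-h(\vt)$ and
\[
\norm{U_\vt(z)}\le C,\qquad\norm{U_\vt(z)-U_{\vt'}(z)}+\norm{h(\vt)-h(\vt')}\le C\delta.
\]
Moreover, $\bar h(\vt)=\Ebar H_\vt(\pi_0^\vt,Y_1)$ is $C$-Lipschitz, and $\norm{h(\vt)-\bar h(\vt)}\le C/N$.
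\end{proposition}

\subsection{Proof of the main results}\label{subsec:main}

\begin{proof}[Proof of Proposition~\ref{prop:noise}]
The claims on $h$ follow from Proposition~\ref{prop:poisson} and $\norm{G_t}\le C$. Let $\F_t$ be generated by $D_{0:t}$ and all draws used to compute $(\vt_t,\phi_t^N)$. For $t\ge1$, let $\F_t^-\subset\F_t$ be generated by $\F_{t-1}$, $Z_t$ and $\tvt_t$. In every variant, the noise used in Line~8 to produce $\phi^N_t$ is independent of $\F_t^-$. Therefore, given $\F_t^-$, the variable $Z_{t+1}$ has law $T_{\tvt_t}(Z_t,\cdot)$, and $H_{\tvt_t}(\phi_t^N,Y_{t+1})$ has mean $A_{0,\tvt_t}(Z_t)$.

Define the bounded variables
\[
u_t=\E\big[G_{t+1}-h(\vt_t)+U_{\tvt_{t+1}}(Z_{t+1})\,\big|\,\F_t\big],\qquad t\ge0.
\]
For $t\ge1$, every parameter at which $G_{t+1}$, $h$ or $U$ is evaluated here lies within $C\gamma_t$ of $\tvt_t$. Replacing them all by $\tvt_t$ gives
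\[
u_t=\E\big[H_{\tvt_t}(\phi_t^N,Y_{t+1})-h(\tvt_t)+U_{\tvt_t}(Z_{t+1})\,\big|\,\F_t\big]+O(\gamma_t),
\]
where the remainder is bounded by $C\gamma_t$. The Poisson equation then gives
\[
\norm{\E[u_t\mid\F_t^-]-U_{\tvt_t}(Z_t)}\le C\gamma_t.
\]
Since $\F_t\subset\F_{t+1}^-$, the variable
\[
\zeta_t=\E[G_{t+1}-h(\vt_t)+u_{t+1}-u_t\mid\F_t]=\E[u_{t+1}-U_{\tvt_{t+1}}(Z_{t+1})\mid\F_t]
\]
is bounded by $C\gamma_{t+1}$ for all $t\ge0$. It is also bounded by $C$. Now \eqref{eq:noise} defines a bounded martingale difference $e_{t+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Psi:\R^d\to\R^d$ be bounded by $\Lambda$ and $\Lambda$-Lipschitz. The process $M_t=\sum_{k<t}\gamma_{k+1}\ip{\Psi(\vt_k)}{e_{k+1}}$ is a martingale with $|M_{k+1}-M_k|\le C\Lambda\gamma_{k+1}$. Also
\[
\norm{\gamma_{k+1}\Psi(\vt_k)-\gamma_k\Psi(\vt_{k-1})}\le\Lambda(\gamma_k-\gamma_{k+1})+C\Lambda\gamma_k^2.
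\]
Inserting \eqref{eq:noise} and summing the terms $u_k-u_{k+1}$ by parts, we get
\begin{equation}\label{eq:averaging}
\Big|\sum_{k=s}^t\gamma_{k+1}\ip{\Psi(\vt_k)}{G_{k+1}-h(\vt_k)}-(M_{t+1}-M_s)\Big|\le C\Lambda\Sigma_{s,t}.
\end{equation}
This holds in every setting of Proposition~\ref{prop:noise}. In the present one, $\vt_{k+1}-\vt_k=\gamma_{k+1}G_{k+1}$. With $\Psi=\nabla V$, Taylor's formula yields
\begin{equation}\label{eq:pathwise}
\Big|V(\vt_{t+1})-V(\vt_s)-\sum_{k=s}^t\gamma_{k+1}\ip{\nabla V(\vt_k)}{h(\vt_k)}-(M_{t+1}-M_s)\Big|\le C\Lambda\Sigma_{s,t}.
\end{equation}
Taking expectations proves (i).

If $h=\nabla V$, we may take $\Lambda=C$ by Proposition~\ref{prop:noise}, which gives the first bound in (ii). By the Azuma--Hoeffding inequality, $M_s-M_{t+1}\le C\sqrt{z\Sigma_{s,t}}\le C(z+\Sigma_{s,t})$ with probability at least $1-e^{-z}$. This gives the second bound.

If $\sum\gamma_t^2<\infty$, then $M_t$ converges almost surely. By \eqref{eq:pathwise}, the numbers $a_k=\norm{h(\vt_k)}^2$ then satisfy $\sum\gamma_{k+1}a_k<\infty$. Since $|a_{k+1}-a_k|\le C\gamma_{k+1}$, we have $|a_{k+1}^2-a_k^2|\le C\gamma_{k+1}a_k+C\gamma_{k+1}^2$, which is summable. So $a_k$ converges, and its limit is zero when $\sum\gamma_t=\infty$.
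\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
We have $\Sigma_{s,t}\le\gamma_1+2\gamma_1^2$ and $\sum_{k=s}^t\gamma_{k+1}\ge\gamma_1\sqrt t/2$.
\end{proof}

\subsection{Auxiliary results}\label{subsec:aux}

We first reduce $H$ to smooth functions of two linear statistics. Call $F$ \emph{elementary} if $F_\vt(\phi,y)=\Gamma(\phi\psi_{\vt,y})$, where:
\begin{itemize}
\item $\psi_{\vt,y}$ maps $\mathsf X$ into a fixed closed rectangle in $[-1,1]^2$, and its coordinates are $1$-Lipschitz in $\vt$;
\item $\Gamma$ is $C^2$ on this rectangle, and its partial derivatives of orders $0$, $1$ and $2$ are bounded by $1$.
\end{itemize}

\begin{lemma}\label{lem:rep}
For each vector $\mathbf e$ with $\norm{\mathbf e}\le1$, the function $\ip{\mathbf e}{H}$ is a mixture of elementary functionals with respect to a measure of mass at most $C$. The measure does not depend on $(\vt,\phi,y)$.
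\end{lemma}

\begin{proof}
It suffices to treat $H^n$ for arbitrary $n$. For $u>0$, put
\[
\varphi_1(x)=\int\ip{\mathbf e}{\nabla\hat w_\vt}\,e^{-u(\hat w_\vt-\epsilon^3)/n}\,d\nu,\qquad
\varphi_2(x)=n\int\big(1-e^{-u(\hat w_\vt-\epsilon^3)/n}\big)\,d\nu,
\]
where $\hat w_\vt=\hat w_\vt(x,y,\cdot)$. Let $J(b)=(1-b/n)^{n-1}$. Apply $1/a=\int_0^\infty e^{-ua}du$ to the average of the $n$ weights. By symmetry and independence,
\[
\ip{\mathbf e}{H^n_\vt(\phi,y)}=\int_0^\infty e^{-\epsilon^3u}\,\phi(\varphi_1)\,J(\phi(\varphi_2))\,du.
\]
Both $\varphi_i$ are bounded by $\kappa_u=C(1+u)\ge1$ and $\kappa_u$-Lipschitz in $\vt$, and $0\le\varphi_2\le n$. On $[0,n]$, the polynomial $J$ and its first two derivatives are bounded by $1$. Take $\psi=(\varphi_1,\varphi_2)/\kappa_u$ and $\Gamma(p)=\kappa_u^{-2}p_1J(\kappa_up_2)$ on $[-1,1]\times[0,\min(1,n/\kappa_u)]$. The mixing measure is $\kappa_u^3e^{-\epsilon^3u}du$.
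\end{proof}

The next lemma is a finite-difference form of the known stability of the filter and its derivative \citep{td05}. We prove it because our densities are only Lipschitz.

\begin{lemma}\label{lem:exact}
Let $\phi_k$ and $\bar\phi_k$ be exact filters with arbitrary initial laws, computed from records that agree at their last $n$ indices. Then
\begin{equation}\label{eq:exact}
\tv{\phi_k-\bar\phi_k}\le\varrho^n,\quad\tv{\phi_k-\phi_k'}\le C\delta,\quad\tv{\phi_k-\phi_k'-\bar\phi_k+\bar\phi_k'}\le C\varrho^{n/2}\delta,
\end{equation}
where the initial laws are the same at $\vt$ and $\vt'$. Consequently $\pi_t^\vt$ exists and is $C$-Lipschitz in total variation, $B_k(z)\to\bar h(\vt)$, and
\begin{equation}\label{eq:B}
\osc B_k\le C\rho^k,\qquad\norm{B_k-B_k'}_\infty\le C\delta,\qquad\osc(B_k-B_k')\le C\rho^k\delta.
\end{equation}
\end{lemma}

\begin{proof}
The two path laws share their last $n$ forward transitions, which gives the first bound in \eqref{eq:exact}.

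For $u\in[0,1]$, replace $q_\vt$ in \eqref{eq:path} by $q_\vt^{1-u}q_{\vt'}^u$, which has the same bounds. Let $\E_u$ be the expectation under the resulting path law. For a bounded function $\varphi$ of the path,
\begin{equation}\label{eq:cov}
\frac d{du}\E_u\varphi=\sum_{j=0}^k\operatorname{Cov}_u\Big(\log\frac{q_{\vt'}}{q_\vt}(x_{j-1},x_j,y_j),\varphi\Big).
\end{equation}
Let $\varphi=\varphi(x_k)$ with $|\varphi|\le1$. The term $j=k-i$ is at most $C\delta\varrho^i$ in absolute value, which gives the second bound. For $i\le n-1$, the laws of $x_{j-1:k}$ under the barred and unbarred path laws are within $\varrho^{n-1-i}$ of each other. So the two versions of \eqref{eq:cov} differ by at most
\[
C\delta\sum_{i\ge0}\min(\varrho^i,\varrho^{n-1-i})\le C\delta\varrho^{n/2}.
\]
Integrating over $u$ gives the third bound. The claims on $\pi_t^\vt$ follow by sending the starting time to $-\infty$.

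By Lemma~\ref{lem:rep}, it suffices to prove \eqref{eq:B} with $H$ replaced by an elementary functional. Suppose that the records also agree at time $k+1$. Put $p=\phi_k\psi$ and $\bar p=\bar\phi_k\psi$, where $\psi=\psi_{\vt,y_{k+1}}$. By \eqref{eq:exact},
\[
\norm{p-\bar p}+\norm{p'-\bar p'}\le C\varrho^n,\quad\norm{p-p'}\le C\delta,\quad\norm{p-p'-\bar p+\bar p'}\le C\varrho^{n/2}\delta.
\]
Integrating $\nabla\Gamma$ along the segments from $p'$ to $p$ and from $\bar p'$ to $\bar p$ gives
\[
|\Gamma(p)-\Gamma(p')-\Gamma(\bar p)+\Gamma(\bar p')|\le C\varrho^{n/2}\delta.
\]
Also $|\Gamma(p)-\Gamma(\bar p)|\le C\varrho^n$, and $|\Gamma(p)-\Gamma(p')|\le C\delta$ for every record.

Now couple two data chains so that they agree from time $\lceil k/2\rceil$ on, except with probability $(1-\epsilon)^{\lceil k/2\rceil}$. On the event of agreement, use the bounds above with $n\ge k/2$. On its complement, use $|\Gamma|\le1$ and the Lipschitz bound. This proves \eqref{eq:B}. The same coupling with the stationary chain shows that $B_k(z)\to\bar h(\vt)$.
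\end{proof}

\begin{lemma}\label{lem:particle}
For fixed observations, a fixed initial cloud and every bounded $\varphi$,
\begin{equation}\label{eq:L4}
\norm{\phi_k^N\varphi-\phi_k\varphi}_{L^4}\le C\norm\varphi_\infty N^{-1/2}.
\end{equation}
Moreover, for every $k\ge0$,
\begin{equation}\label{eq:AB}
\norm{A_k-B_k}_\infty\le\frac CN,\qquad\norm{(A_k-B_k)-(A_k'-B_k')}_\infty\le\frac{C(k+1)^2}{\sqrt N}\,\delta.
\end{equation}
\end{lemma}

\begin{proof}
Fix the observations and the initial cloud. By Lemma~\ref{lem:rep}, it suffices to treat an elementary functional. Write $\psi=\psi_{\vt,y_{k+1}}$, $p=\phi_k\psi$ and $\hat p=\phi_k^N\psi$. Let $P_\vt$ be the law of the particle positions at times $0,\dots,k$ and of the resampling indices between these times. All $L^r$ norms are taken under $P_\vt$. We must bound the size and the Lipschitz constant of
\[
\mathcal B(\vt)=\int\big(\Gamma(\hat p)-\Gamma(p)\big)\,dP_\vt.
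\]

\emph{Step 1: local errors.} We use the standard telescoping decomposition \citep[Chapter~7]{delmoral}. With $\phi^N_{-1}=\phi_{-1}$, put, for $0\le j\le k$,
\[
\Xi_j=\frac{\phi_j^NQ_{j,k}\psi}{\phi_j^NQ_{j,k}1}-\frac{\phi^N_{j-1}Q_{j-1,k}\psi}{\phi^N_{j-1}Q_{j-1,k}1},\qquad
W_j^i=\frac{\omega_j^i\,Q_{j,k}1(\xi_j^i)}{\phi^N_{j-1}Q_{j-1,k}1},\qquad W_j=\frac1N\sum_{i=1}^NW_j^i.
\]
Then $\hat p-p=\sum_j\Xi_j$ and $c\le W_j^i\le C$, and
\[
W_j\Xi_j=\frac1N\sum_{i=1}^NW_j^i\left(\frac{Q_{j,k}\psi}{Q_{j,k}1}(\xi_j^i)-\frac{\phi^N_{j-1}Q_{j-1,k}\psi}{\phi^N_{j-1}Q_{j-1,k}1}\right).
\]
The function $Q_{j,k}\psi/Q_{j,k}1$ has oscillation at most $C\varrho^{k-j}$, and the subtracted term is an average of its values. So each summand is bounded by $C\varrho^{k-j}$.

Given $\phi^N_{j-1}$, the summands of $W_j$ are independent, and so are those of $W_j\Xi_j$. The two averages have conditional means $1$ and $0$. This includes $j=0$, where the ancestors are deterministic with empirical measure $\phi_{-1}$. The fourth-moment bound for independent sums and $W_j\ge c$ give
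\begin{equation}\label{eq:local}
\norm{W_j-1}_{L^4}\le CN^{-1/2},\qquad\norm{\Xi_j}_{L^4}\le C\varrho^{k-j}N^{-1/2}.
\end{equation}
Hence $\norm{\hat p-p}_{L^4}\le CN^{-1/2}$. The same argument with $\varphi$ in place of $\psi$ proves \eqref{eq:L4}.

\emph{Step 2: removing the linear term.} Subtract the centered variable $\nabla\Gamma(p)\cdot\sum_jW_j\Xi_j$ from $\Gamma(\hat p)-\Gamma(p)$. This gives $\mathcal B(\vt)=\int\mathcal R_\vt\,dP_\vt$, where
\[
\mathcal R_\vt=\nabla\Gamma(p)\cdot\sum_{j=0}^k(1-W_j)\Xi_j+\big[\Gamma(\hat p)-\Gamma(p)-\nabla\Gamma(p)\cdot(\hat p-p)\big].
\]
By \eqref{eq:local}, $\norm{\mathcal R_\vt}_{L^2}\le C/N$. Thus $|\mathcal B(\vt)|\le C/N$.

\emph{Step 3: changing the integrand.} Hold the positions and indices fixed, and vary $\vt$ in the weights, in the kernels $Q_j$ and in $\psi$. Each product of densities and weights that occurs above has a $C(k+1)$-Lipschitz logarithm. Hence the bounded quantities $p$, $\hat p$, $W_j$ and $\Xi_j$ are $C(k+1)$-Lipschitz in $\vt$. The square bracket in $\mathcal R_\vt$ has gradient at most $C\norm{\hat p-p}$ as a function of $(\hat p,p)$. Therefore
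\[
|\mathcal R_{\vt'}-\mathcal R_\vt|\le C(k+1)\delta\Big(\norm{\hat p-p}+\sum_{j=0}^k\big(|1-W_j|+\norm{\Xi_j}\big)\Big)+C(k+1)^3\delta^2,
\]
with the right side evaluated at $\vt$. By \eqref{eq:local},
\begin{equation}\label{eq:Rdiff}
\norm{\mathcal R_{\vt'}-\mathcal R_\vt}_{L^2}\le C(k+1)^2N^{-1/2}\delta+C(k+1)^3\delta^2.
\end{equation}

\emph{Step 4: changing the measure.} The density $dP_{\vt'}/dP_\vt$ is a product of at most $2(k+1)N$ successive conditional likelihood ratios, one for each position and each index. For $\delta\le1$, each has conditional mean $1$ and lies within $C\delta$ of $1$. Its conditional second moment is thus at most $1+C\delta^2$. So, for $\delta^2\le1/((k+1)N)$,
\[
\norm{dP_{\vt'}/dP_\vt-1}_{L^2}^2\le(1+C\delta^2)^{2(k+1)N}-1\le C(k+1)N\delta^2.
\]
By the Cauchy--Schwarz inequality, Step~2 and \eqref{eq:Rdiff},
\begin{align*}
|\mathcal B(\vt')-\mathcal B(\vt)|&\le\norm{\mathcal R_{\vt'}-\mathcal R_\vt}_{L^2}+\norm{\mathcal R_{\vt'}}_{L^2}\norm{dP_{\vt'}/dP_\vt-1}_{L^2}\\
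&\le C(k+1)^2N^{-1/2}\delta+C_{k,N}\delta^2,
\end{align*}
where $C_{k,N}$ does not depend on $\vt,\vt'$. For arbitrary $\vt,\vt'$, divide the segment between them into equal pieces and let their number tend to infinity. The quadratic term disappears. Integrating over the observations and the mixture in Lemma~\ref{lem:rep} proves \eqref{eq:AB}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:poisson}]
With frozen parameter, $\E G_{k+2}=\E A_k(Z_1)$. By Proposition~\ref{prop:mixing}, $A_k\to\Pi A_0$ uniformly, which identifies $h$. Letting $k\to\infty$ in the second bound of \eqref{eq:B} and the first bound of \eqref{eq:AB} proves the claims on $\bar h$.

We now bound $A_k$ in two ways. Lemmas~\ref{lem:exact} and \ref{lem:particle} give $\norm{A_0-A_0'}_\infty\le C\delta$ and
\begin{equation}\label{eq:short}
\osc A_k\le C\Big(\rho^k+\frac1N\Big),\qquad\osc(A_k-A_k')\le C\Big(\rho^k+\frac{(k+1)^2}{\sqrt N}\Big)\delta.
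\end{equation}
On the other hand,
\[
A_k-A_k'=T^k(A_0-A_0')+\sum_{j=0}^{k-1}T^j(T-T')(T')^{k-1-j}A_0'.
\]
Proposition~\ref{prop:mixing} and \eqref{eq:Tlip} therefore give
\begin{equation}\label{eq:long}
\osc A_k\le Ce^{-ck/l},\qquad\osc(A_k-A_k')\le CN(k+1)e^{-ck/l}\delta.
\end{equation}
With $c$ as in \eqref{eq:long}, let $K=\lceil4l^2/c\rceil$. Then $e^{-cK/(2l)}\le(N+1)^{-2}$, so
\[
\sum_{k\ge K}N(k+1)e^{-ck/l}\le Cl^2/N\le C.
\]
Also $(K+1)^3/\sqrt N\le C$. Using \eqref{eq:short} for $k<K$ and \eqref{eq:long} for $k\ge K$, we obtain
\[
\sum_{k\ge0}\osc A_k\le C,\qquad\sum_{k\ge0}\osc(A_k-A_k')\le C\delta.
\]
Fix a state $z_0$ and set $U(z)=\sum_{k\ge0}(A_k(z)-A_k(z_0))$. This function is bounded by $C$ and $C$-Lipschitz in $\vt$, and $U-TU=\sum_k(A_k-A_{k+1})=A_0-h$.

It remains to show that $h$ is Lipschitz. The identity $\Pi-\Pi'=\sum_{k\ge0}\Pi(T-T')(T')^k$ gives $\tv{\Pi-\Pi'}\le CNl\delta$. Write
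\[
h(\vt)-h(\vt')=\Pi(A_K-A_K')+(\Pi-\Pi')A_K'.
\]
By \eqref{eq:B} and \eqref{eq:AB}, the first term has norm at most $C(1+(K+1)^2N^{-1/2})\delta\le C\delta$. By \eqref{eq:long}, the second has norm at most $CNle^{-cK/l}\delta\le C\delta$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:proposal} and \ref{thm:model}}\label{app:learning}

\subsection{Proposal learning}

\begin{proof}[Proof of Theorem~\ref{thm:proposal}]
The exact filter does not depend on $\lambda$. Differentiating under the expectation therefore gives $\nabla_\lambda\ell^L=\bar h^\lambda$. By Proposition~\ref{prop:poisson}, this function is bounded by $C$, is $C$-Lipschitz, and lies within $C/N$ of $h^\lambda$.

Clearly $|\ell^L|\le3\log(1/\epsilon)$. The logarithm of the average weight is $C$-Lipschitz in $\theta$ for fixed draws, and changes by at most $C/L$ when one ancestor is changed. Replacing $\pi_0^\theta$ by $\pi_0^{\theta'}$ one ancestor at a time shows that $\ell^L$ is $C$-Lipschitz in $\theta$. Hence
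\[
\ell^L(\vt_{k+1})-\ell^L(\vt_k)\ge\gamma_{k+1}\ip{\nabla_\lambda\ell^L(\vt_k)}{G^\lambda_{k+1}}-C\gamma_{k+1}^2-C\gamma^\theta_{k+1}.
\]
Sum over $k$, apply \eqref{eq:averaging} with $\Psi=(\nabla_\lambda\ell^L,0)$, and take expectations. The result follows from $\gamma_1\le1+\gamma_1^2$ and
\begin{equation}\label{eq:polar}
\ip ab\ge\tfrac12\norm a^2-\tfrac12\norm{a-b}^2,
\end{equation}
with $a=\nabla_\lambda\ell^L$ and $b=h^\lambda$.
\end{proof}

\subsection{Model learning}

For the stationary data and $j\ge0$, let $S_j(\theta)$ be the expectation of $\nabla_\theta\log q_\theta(x_{-1},x_0,Y_0)$ under the path law \eqref{eq:path}, with $k=j$ and initial law $\pi_{-1}^\theta$. Put $\bar S_j=\Ebar S_j$. The representation of $\nabla\ell$ by smoothed scores is classical \citep{dmr}. The additional point below is that, in a correctly specified model, the error from truncating the smoother is proportional to $\norm{\theta-\theta^*}$.

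\begin{lemma}\label{lem:score}
Under the assumptions of Theorem~\ref{thm:model}, $\ell$ is differentiable, $|\ell|+\norm{\nabla\ell}\le C$, and $\nabla\ell$ is $C$-Lipschitz. The mean field of the $\Delta$-block variant satisfies
\begin{equation}\label{eq:blockfield}
\Big\lVert h^\theta(\lambda,\theta)-\sum_{j=0}^{\Delta-1}\bar S_j(\theta)\Big\rVert\le\frac{C_\Delta}N,\qquad
\Big\lVert\sum_{j=0}^{\Delta-1}\bar S_j(\theta)-\Delta\nabla\ell(\theta)\Big\rVert\le C_0,
\end{equation}
where $C_0=C_0(\epsilon,\kappa)$. If the data come from the model at $\theta^*$, the last bound also holds with right side $C_0\norm{\theta-\theta^*}$.
\end{lemma}

\begin{proof}
The path laws that define $S_j$ and $S_{j-1}$ have the same backward transitions from time $j-1$ down. Hence $\norm{S_j-S_{j-1}}\le C\varrho^j$ for all values of the observations. So $\bar S_j$ converges uniformly in $\theta$ to a limit $\bar S_\infty$, which is bounded by $C$.

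Start the path law at time $-n$ from a fixed distribution, and apply \eqref{eq:cov} to a bounded function of $(x_{-1},x_0)$. The covariance at time $i$ is at most $C\delta\varrho^{|i|}$. Since $\nabla_\theta\log q_\theta$ is bounded and Lipschitz, letting $n\to\infty$ shows that $S_j$ is $C$-Lipschitz. Hence so is $\bar S_\infty$.

By \eqref{eq:exact}, the limit defining $\ell$ exists and equals $\Ebar\log\pi_0^\theta Q_11$, which is bounded. By Fisher's identity, $\nabla\log p_\theta(Y_{1:n})$ is the sum over $1\le i\le n$ of the posterior means of $\nabla_\theta\log q_\theta(x_{i-1},x_i,Y_i)$. Replacing the initial law by $\pi_0^\theta$ changes the $i$th term by at most $C\varrho^i$, and the new term has expectation $\bar S_{n-i}$. Thus $n^{-1}\nabla\Ebar\log p_\theta(Y_{1:n})\to\bar S_\infty$ uniformly, and $\nabla\ell=\bar S_\infty$. It follows that
\begin{equation}\label{eq:trunc}
\Big\lVert\sum_{j=0}^{\Delta-1}\bar S_j-\Delta\nabla\ell\Big\rVert\le\sum_{j\ge1}j\norm{\bar S_j-\bar S_{j-1}}\le C.
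\end{equation}

Suppose now that the data come from $\theta^*$. For $j\ge1$, let
\[
\mathsf p_\theta(y)=\iint\pi_{j-1}^\theta(dx)\,q_\theta(x,x',y)\,\mu(dx').
\]
The conditional density of $Y_j$ given all earlier observations is $\mathsf p_{\theta^*}$. View $S_j(\theta)$ as a function of its last observation $y$. The tower property in the model $\theta$ gives $\int(S_j-S_{j-1})\,\mathsf p_\theta\,d\eta=0$. Hence
\[
\bar S_j-\bar S_{j-1}=\Ebar\int(S_j-S_{j-1})(\mathsf p_{\theta^*}-\mathsf p_\theta)\,d\eta.
\]
We have $|\mathsf p_{\theta^*}-\mathsf p_\theta|\le C\norm{\theta-\theta^*}$ by Lemma~\ref{lem:exact}, and $\eta(\mathsf Y)\le1/\epsilon$ because $g_\theta\ge\epsilon$. So $\norm{\bar S_j-\bar S_{j-1}}\le C\varrho^j\norm{\theta-\theta^*}$, and the sum in \eqref{eq:trunc} is at most $C\norm{\theta-\theta^*}$.

Finally, the block model satisfies Assumptions~\ref{as:data}--\ref{as:lip} with constants $(\epsilon^\Delta,\kappa_\Delta)$. Proposition~\ref{prop:poisson} gives $\norm{h^\theta-\bar h^\theta}\le C_\Delta/N$. Given the data, let $\hat a$ and $\hat b$ be the averages of the $N$ independent values of $\nabla_\theta\hat w$ and $\hat w$ in the definition of $\bar h^\theta$, and let $a,b$ be their means. Then
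\[
\E[\hat a/\hat b-a/b]=\E\big[(1-\hat b/b)(\hat a/\hat b-a/b)\big],
\]
which has norm at most $C_\Delta/N$ by the Cauchy--Schwarz inequality. The proposal cancels in $a$ and $b$. Thus $a/b$ is the posterior mean of $\sum_{i=1}^\Delta\nabla_\theta\log q_\theta(x_{i-1},x_i,Y_i)$ given $Y_{1:\Delta}$, with initial law $\pi_0^\theta$. Its expectation is $\sum_{j<\Delta}\bar S_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:model}]
For (i), apply Theorem~\ref{thm:main}(i) to the block model with $V(\lambda,\theta)=\ell(\theta)$. Then use \eqref{eq:polar} with $a=\nabla\ell$ and $b=h^\theta/\Delta$. By \eqref{eq:blockfield}, $\norm{a-b}^2\le C_\Delta/N^2+2C_0^2/\Delta^2$.

For (ii), put $x_t=\theta_t-\theta^*$ and $a_t=\E\norm{x_t}^2$. By Lemma~\ref{lem:score}, \eqref{eq:concave} and the choice of $\Delta$,
\[
\gamma_1\ip{x_t}{h^\theta(\vt_t)}\le-2\norm{x_t}^2+C'\norm{x_t}/N\le-\norm{x_t}^2+C'/N^2.
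\]
The projection is nonexpansive, so $\norm{x_{t+1}}\le\norm{x_t+\gamma_{t+1}G^\theta_{t+1}}$. Apply \eqref{eq:noise} to the block model, and let $u_t^\theta$ be the $\theta$-component of $u_t$. Since $\mathsf K$ is bounded,
\[
a_{t+1}\le\frac{t-1}{t+1}a_t+\frac{2\gamma_1}{t+1}\E\ip{x_t}{u_t^\theta-u_{t+1}^\theta}+\frac{C'}{(t+1)^2}+\frac{C'}{(t+1)N^2}.
\]
Multiply by $t(t+1)$ and sum over $1\le t\le n$. Since $\norm{tx_t-(t-1)x_{t-1}}\le C'$, summation by parts bounds $\sum_{t\le n}t\ip{x_t}{u^\theta_t-u^\theta_{t+1}}$ by $C'n$. Hence
\[
n(n+1)a_{n+1}\le C'n+C'n^2/N^2.
\]
This proves the claim for $t\ge2$. The case $t=1$ follows from the boundedness of $\mathsf K$.
\end{proof}

\section{Details on the counterexample of Section~\ref{sec:example}}\label{app:example}

\begin{proof}[Proof of Proposition~\ref{prop:universal}]
In the stationary model with parameter $\theta$, all coordinates of all the vectors $\alpha_t$ are independent, with means $a_j(\theta)$. The observation $Y_t$ is generated from $\alpha_{t-1}$ through $\beta_t$. So the observations are i.i.d., with independent coordinates of means $a_j/4+b_j=p_j$. At $\theta^*=0$ they are uniform, which gives the formula for $\ell$.

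Under $\pi_0^\theta$, the vector $\alpha_0$ still has its prior law, because it has not yet affected any observation. Therefore
\[
\iint\pi_0^\theta(dx)\,q_{\theta'}(x,x',y)\,\mu(dx')=\prod_j\Big(1+y_j\big(\tfrac14a_j(\theta)+b_j(\theta')\big)\Big).
\]
Differentiate the logarithm in $\theta'$ at $\theta'=\theta$ and average over uniform $y$. This gives
\[
\bar S_0(\theta)=\sum_j\frac{\nabla b_j}2\Big(\frac1{1+p_j}-\frac1{1-p_j}\Big)=-\sum_j\frac{p_j}{1-p_j^2}\nabla b_j,
\]
which equals $\sigma^2\Phi(\theta)$ on $\mathsf K$. Now apply \eqref{eq:blockfield} with $\Delta=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
The map $\Phi$ is a bijection of the plane, with
\[
\norm{\Phi(\theta)}=\norm\theta,\qquad\ip\theta{\Phi(\theta)}=\norm\theta^2\cos(\pi\norm\theta^2/2).
\]
Thus $\theta\mapsto(p_1,p_2)$ is injective, and the model is identifiable. On $\mathsf K$ we have $\ell=\sum_j\Upsilon(\sigma\Phi_j)$ for a smooth even function $\Upsilon$ with $\Upsilon(z)=-z^2/2+O(z^4)$. So $\sigma^{-2}\ell\to-\norm\theta^2/2$ in $C^2(\mathsf K)$ as $\sigma\to0$. Since $\nabla\ell(0)=0$, strong concavity and \eqref{eq:concave} follow for small $\sigma$.

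Consider first the algorithms without projection. Put $V(\lambda,\theta)=\norm{\iota(\theta)}^2$ and $R_t=V(\vt_t)$. Then $0<R_0\le1$, and $R_t=\norm{\theta_t}^2$ whenever $R_t\le4$. Let $I_-=[R_0/2,3/4]$ and $I_+=[5/4,2]$. The function $2\sigma^2R\cos(\pi R/2)$ is positive on $I_-$ and negative on $I_+$. By Proposition~\ref{prop:universal}, there are $\varsigma\in(0,R_0/8]$ and $N_0$ such that, for $N\ge N_0$,
\begin{equation}\label{eq:drift}
\ip{\nabla V}h\ge2\varsigma\ \text{ on }\{V\in I_-\},\qquad\ip{\nabla V}h\le-2\varsigma\ \text{ on }\{V\in I_+\},
\end{equation}
and $\norm h\ge\sigma^2/2$ on $\{1/2\le V\le2\}$.

Write $\mathsf t_{s,t}=\sum_{k=s}^{t-1}\gamma_{k+1}$. The martingale in \eqref{eq:pathwise} has increments bounded by $C_1\gamma_{k+1}$, with $C_1$ independent of $N$. Fix $s$ and put $z=\varsigma/(C_1^2\gamma_{s+1})$. By Hoeffding's lemma and the monotonicity of the step sizes, the processes
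\[
\exp\big(\pm z(M_t-M_s)-z\varsigma\,\mathsf t_{s,t}/2\big),\qquad t\ge s,
\]
are supermartingales. The maximal inequality and a union bound give
\[
\Prob\Big(\exists\,s\le t:\ |M_t-M_s|\ge\frac\varsigma2(1+\mathsf t_{s,t})\Big)\le2\sum_{s\ge0}\exp\Big(-\frac{\varsigma^2(s+1)^\upsilon}{2C_1^2\gamma_1}\Big).
\]
This is at most $\delta_0$ when $\gamma_1$ is small. For small $\gamma_1$ we also have $|R_{t+1}-R_t|\le\varsigma$, and the remainder in \eqref{eq:pathwise} between times $s$ and $t$ is at most $\varsigma(1+\mathsf t_{s,t})/2$. None of these conditions on $\gamma_1$ involves $N$. By \eqref{eq:pathwise} and \eqref{eq:drift}, the following hold for all $s\le t$ on an event of probability at least $1-\delta_0$:
\begin{align}
R_s,\dots,R_{t-1}\in I_+\quad&\Longrightarrow\quad R_t\le R_s+\varsigma,\label{eq:upper}\\
R_s,\dots,R_{t-1}\in I_-\quad&\Longrightarrow\quad R_t\ge R_s-\varsigma+\varsigma\,\mathsf t_{s,t}.\label{eq:lower}
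\end{align}

We work on this event. An excursion above $5/4$ starts at a value of at most $5/4+\varsigma$. By \eqref{eq:upper} and induction, it never exceeds $5/4+2\varsigma\le3/2$. So $R_t\le3/2$ for all $t$.

Similarly, let $b\in\{3R_0/4,3/4\}$, so that $[b-2\varsigma,b]\subset I_-$. After a visit to $[b,\infty)$, an excursion below $b$ starts at a value of at least $b-\varsigma$. By \eqref{eq:lower} and induction, it never goes below $b-2\varsigma$. With $b=3R_0/4$, this shows that $R_t\ge R_0/2$ for all $t$. The sequence cannot stay in $I_-$ forever, by \eqref{eq:lower} and $\sum\gamma_t=\infty$. So it exceeds $3/4$ at some time, and from then on $R_t\ge3/4-2\varsigma\ge1/2$.

This proves the first assertion. On the same event, $\norm{h(\vt_t)}\ge\sigma^2/2$ for all large $t$. Since $\sum\gamma_t=\infty$, Fatou's lemma gives the second assertion. Finally, the iterates never leave $\mathsf K$ on this event. The projected variant, run with the same data and random numbers, therefore has the same trajectory there.
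\end{proof}

\end{document}
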